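# Minimax Rates for Average Treatment Effects with Functional Covariates: The Cost of Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurisu, Otsu, and Xu (2025) estimate the average treatment effect with a functional covariate at the $\sqrt n$ rate when the smoothness $\gamma$ of the spherical means of the nuisance functions exceeds the small ball exponent $\alpha$. We show that $\gamma>\alpha/4$ suffices for efficient estimation. We then consider $\gamma\ge2$ and integer $\alpha>4\gamma$, with every small ball probability known to equal $s^\alpha$. Up to a factor $(\log n)^2$, the minimax rate is $n^{-e}$, where
$$e=\frac{\gamma(3\alpha+8)}{\alpha(\alpha+2)+2\gamma(\alpha+4)}.$$
This is polynomially slower than the rate for uniform Euclidean covariates of dimension $\alpha$. The upper bound holds for every semi-norm. The lower bound holds for all estimators under one fixed semi-norm, and for distance-based estimators under the supremum norm.

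**Keywords:** Causal inference; Functional data; Minimax lower bound; Small ball probability

## 1. Introduction

Kernel methods for functional data describe a covariate through its small ball probability, and a regression function through its behavior at small distances (Ferraty and Vieu 2006). When a ball of radius $s$ has probability of order $s^\alpha$, the exponent $\alpha$ is usually read as a dimension. The convergence rates of kernel regression support this reading.

This article asks whether it remains correct for the average treatment effect (ATE). Our starting point is Kurisu, Otsu, and Xu (2025, KOX hereafter). They measure smoothness by the spherical means $s\mapsto\mathbb E[g(X)-g(x)\mid\|X-x\|=s]$, which require no coordinates. If these are smooth of order $\gamma$, their inverse probability weighting estimator is efficient for bandwidths with $nh^{2\gamma}\to0$ and $nh^{2\alpha}\to\infty$. Such bandwidths exist only if $\gamma>\alpha$.

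We first weaken this requirement to $\gamma>\alpha/4$. Our main result concerns the other side of that threshold, for $\gamma\ge2$ and integer $\alpha$. We impose the most favorable small ball condition: every ball of radius $s\le1$ has probability exactly $s^\alpha$. For uniform covariates on an $\alpha$-dimensional cube and $\gamma$-Hölder nuisance functions, the minimax rate is $n^{-4\gamma/(4\gamma+\alpha)}$ (Robins et al. 2009, 2017). We prove that the best exponent that can be guaranteed for an arbitrary semi-norm is the strictly smaller number $e$ in the abstract. The loss arises because the masses of balls do not determine how the balls overlap.

The closest recent work concerns rough designs. Dobriban et al. (2026) and Aronow and Lopatto (2026) show that a two-scale rate governs residual variance estimation, and Hou and Li (2026) obtain related results for conditional treatment effects. In those papers the space is Euclidean and the difficulty is an unknown density. Here the analogue of the density is known and constant, and the least favorable priors perturb the metric. Cattaneo, Titiunik, and Yu (2025) study distance-based estimators when the conditional means given distance fail to be smooth, whereas ours are smooth by assumption.

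Several tools are borrowed. The estimators use separate folds for separate nuisance functions (Newey and Robins 2018) and higher-order corrections (Robins et al. 2017). They share the use of close pairs and a second, coarser scale with the papers on rough designs. The lower bound uses product priors (Birgé and Massart 1995), moment matching (Lepski, Nemirovski, and Spokoiny 1999), and a theorem of Solecki (2005) on partial isometries.

Section 2 gives the setup and estimators, and Section 3 states the results. Appendices A and B prove the upper and lower bounds.

## 2. Setup and Estimators

We observe $n$ iid copies of $Z=(D,Y,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. The covariate $X$ has law $\mu$ on a subset $\mathcal X$ of a function space with a measurable semi-norm $\|\cdot\|$. The semi-norm is known, while $\mathcal X$ and $\mu$ are not. Write $p(x)=\mathbb P(D=1\mid X=x)$, $m_d(x)=\mathbb E[Y(d)\mid X=x]$, $\tau=m_1-m_0$, and $\theta=\mathbb E\tau(X)$. Let
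$$F(x,s)=\mathbb P(\|X-x\|\le s),\qquad \psi_{g,x}(s)=\mathbb E[g(X)-g(x)\mid \|X-x\|=s].$$
Fix a positive integer $\alpha$ and constants $\gamma>0$, $c_0\in(0,1/2)$, and $L\ge1$.

**Assumption 1.** $D$ is independent of $(Y(0),Y(1))$ given $X$. For all $x\in\mathcal X$, $c_0\le p(x)\le1-c_0$ and $\mathbb E[Y^2\mid X=x]\le L$.

**Assumption 2.** $F(x,s)=s^\alpha$ for all $x\in\mathcal X$ and $s\in[0,1]$.

**Assumption 3.** For each $g\in\{p,p^2,\tau p,m_0\}$ and $x\in\mathcal X$, there is a polynomial $\pi$ of degree less than $\gamma$ with $\pi(0)=0$ and $|\psi_{g,x}(s)-\pi(s)|\le Ls^\gamma$ for almost all $s\in(0,1]$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. The four functions are those of KOX, and Assumption 3 is the Taylor expansion given by a uniform version of their Hölder condition.

For a Lipschitz kernel $K$ on $[0,\infty)$ supported in $[0,1]$, put $k_h(x,y)=h^{-\alpha}K(\|x-y\|/h)$ and $K_hg(x)=\int k_h(x,y)g(y)\,d\mu(y)$. Our efficiency result replaces Assumptions 2 and 3 by a weaker condition.

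**Assumption 4.** For some $c,C>0$, all small $h$, and all $x\in\mathcal X$, we have $F(x,h)\le Ch^\alpha$, $K_h1(x)\ge c$, and $|K_hg(x)-g(x)K_h1(x)|\le Ch^\gamma$ for $g\in\{p,\tau p,m_0\}$.

Up to the sign of $K$, these bounds are supplied by Assumption 2(ii) and Proposition 2 of KOX. On $\mathcal P$ we choose $K$ with $\alpha\int K(z)z^{\alpha-1+k}dz=\mathbb I\{k=0\}$ for integers $0\le k<\gamma$. Assumption 4 then holds uniformly over $\mathcal P$, with $K_h1=1$.

### 2.1. First-Stage Estimators

A *fold* is a subsample whose size is an independent Poisson variable with mean $N$. We use a fixed number of disjoint folds. For a function $\xi$ of $Z$, let
$$S_h[\xi](x)=N^{-1}\sum_{i\in\text{fold}}k_h(x,X_i)\xi(Z_i).$$
Take $h=n^{-(1-\varepsilon)/\alpha}$ with $\varepsilon>0$ small. For $B\in\{1,D,1-D\}$, the mean $\nu_B=\mathbb ES_h[B]$ lies in a fixed interval $[c_1,C_1]\subset(0,\infty)$ when $n$ is large. Let $\bar S_0,\dots,\bar S_R$ be independent copies of $S_h[B]$, clipped to $[c_1/2,2C_1]$. We estimate $1/\nu_B$ by
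$$\hat I_B=\frac1{\bar S_0}\sum_{k=0}^R\prod_{i=1}^k\Big(1-\frac{\bar S_i}{\bar S_0}\Big).$$
In the next display, each occurrence of an estimated function on a right-hand side is an independent copy, computed from new folds:
$$\hat a=S_h[1]\hat I_D,\quad \hat b=S_h[1]\hat I_{1-D},\quad \hat m_0=\hat I_1S_h[\hat b(X)(1-D)Y],\quad \hat m_1=\hat m_0+\hat a(\hat I_1S_h[Y]-\hat m_0).$$
Define the residuals $\hat u_1=D\{Y-\hat m_1(X)\}$ and $\hat u_0=(1-D)\{Y-\hat m_0(X)\}$.

### 2.2. Two Estimators of the ATE

For the first estimator, take $N=n/\log n$ and draw the folds from the first $n/\sqrt{\log n}$ observations. Compute $\hat a,\hat b,\hat m_0,\hat m_1$ once each, from disjoint folds. Let $\hat\theta_1$ be the average of $\hat m_1-\hat m_0+\hat a\hat u_1-\hat b\hat u_0$ over the remaining observations.

For the second, draw the folds from one third of the sample, with $N$ a small multiple of $n$. Call the other thirds $\mathcal I_1$ and $\mathcal I_2$. Using an independent copy for every occurrence, set
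$$\hat U=\hat m_1-\hat m_0+2\hat a\hat u_1-(2\hat b-\hat b\hat b)\hat u_0,\qquad \hat V=-\hat a\hat a\hat u_1-\hat b\hat b\hat u_0,$$
$$\hat G=-\hat a\hat a\{S_r[Y]-\hat m_0-S_r[D](\hat m_1-\hat m_0)\}+(\hat a\hat a-\hat b\hat b)S_h[1-D]\{S_r[\hat m_0+\hat b\hat u_0]-\hat m_0\}.$$
Then define
$$\hat\theta_2=\frac1{|\mathcal I_1||\mathcal I_2|}\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}\Big[\hat U(Z_j)+k_s(X_i,X_j)D_i\{\hat V(Z_j)+\hat G(X_i)-\hat G(X_j)\}\Big].$$
If $\alpha\le4\gamma$, take $r=s=n^{-1/\alpha}$. Otherwise, with $\Delta=\alpha(\alpha+2)+2\gamma(\alpha+4)$, take
$$r=n^{-(\alpha+4+2\gamma)/\Delta},\qquad s=n^{-(2\alpha+4-2\gamma)/\Delta}.\tag{2.1}$$
In the latter case $s/r=n^{-(\alpha-4\gamma)/\Delta}$, and
$$nr^\alpha=(s/r)^2,\qquad (sr)^\gamma=(n^2s^\alpha)^{-1/2}=n^{-e}.\tag{2.2}$$
Either estimator is set to zero if its folds need more observations than were reserved. This event has probability tending to zero.

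## 3. Asymptotic Theory

### 3.1. Upper Bounds

**Theorem 1.** Suppose Assumptions 1 and 4 hold with $\gamma>\alpha/4$. For $\varepsilon$ small enough and then $R$ large enough,
$$\sqrt n(\hat\theta_1-\theta)\xrightarrow{d}N\Big(0,\ \mathbb E\Big[\frac{\operatorname{Var}(Y(1)\mid X)}{p(X)}+\frac{\operatorname{Var}(Y(0)\mid X)}{1-p(X)}\Big]+\operatorname{Var}\tau(X)\Big).$$

The variance is the efficiency bound of Hahn (1998), as in Theorem 1 of KOX.

**Theorem 2.** Let $\gamma\ge2$, and let the semi-norm be arbitrary. For $\varepsilon$ small enough and then $R$ large enough, $\hat\theta_2-\theta=O_p(n^{-\min\{1/2,e\}})$ uniformly over $\mathcal P$.

The equations (2.2) explain the exponent. The bias is $(sr)^\gamma$, and pairs at distance $s$ contribute variance $1/(n^2s^\alpha)$. The function $\hat G$ has variance of order up to $1/(nr^\alpha)$, which diverges when $\alpha>4\gamma$. However, it enters only through increments over distance $s$, and these gain a factor $(s/r)^2$ by the triangle inequality.

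### 3.2. Lower Bound

Call an estimator *distance-based* if it depends on the covariates only through $(\|X_i-X_j\|)_{i,j\le n}$. Both of our estimators and that of KOX are of this kind. Let $\mathcal M_*$ be the space of bounded continuous functions on $[0,1)$, with the $\sigma$-field generated by evaluations and the semi-norm $\|x\|_*=\limsup_{t\uparrow1}|x(t)|$.

**Theorem 3.** Let $\gamma\ge2$ and let $\alpha>4\gamma$ be an integer. Then
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ P\Big(|\hat\theta-\theta|>\frac{n^{-e}}{(\log n)^2}\Big)\ge\frac12$$
in each of the following settings, with randomized estimators allowed:

(i) The space is $(\mathcal M_*,\|\cdot\|_*)$, and the infimum is over all estimators.

(ii) The space is $C[0,1]$ with the supremum norm, and the infimum is over distance-based estimators.

Direct calculation gives
$$e<\frac12\iff\alpha>4\gamma\iff e<\frac{4\gamma}{4\gamma+\alpha}.$$
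Thus, in these two settings and for $\gamma\ge2$, uniform $\sqrt n$-consistency is possible exactly when $\alpha\le4\gamma$. Whenever it is impossible, the Euclidean rate is unattainable too. For $\gamma=2$ and $\alpha=20$, the two exponents are $0.254$ and $0.286$. For fixed $\gamma$, their ratio tends to $3/4$ as $\alpha\to\infty$.

**Remark 1 (Idea of the proof).** The Euclidean lower bound places correlated oscillations in the propensity score and the outcome regression. They are detected through the covariance of nearby observations. We cancel this covariance with a second mechanism: a slight anisotropy of the metric, correlated with a larger and slower oscillation. The anisotropy preserves the mass of every ball. It can be exposed by a third point, but in an $\ell^1$ geometry the distances to that point say little about the axis along which a close pair is separated. Lemma 4 quantifies this and produces the factor $(s/r)^2$ found in the upper bound.

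**Remark 2 (Relation to the assumptions of KOX).** Assumption 2 implies their entropy and small ball conditions, and their (4.4) and (4.5) hold with equality. The least favorable laws have binary outcomes. Their spherical means for $p$, $\tau p$, and $m_0$ are uniformly $\gamma$-Hölder on all of $[0,1]$. For $p^2$ we verify only the expansion in Assumption 3, which is the property that gives the bias bound of KOX.

**Remark 3 (Scope).** The exponent in Theorem 2 cannot be improved without further assumptions. We do not determine the rate for $\gamma<2$, the rate for a Hilbert norm, or the exact logarithmic factor.

## Appendix A. Proofs of the Upper Bounds

We may treat the folds as independent Poisson processes, since this changes the estimators only on an event of vanishing probability. Put $v=h^{2\gamma}+1/(Nh^\alpha)$. Call a random function $\hat f$ *good* for a uniformly bounded function $f$ if
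$$\sup_x|\mathbb E\hat f(x)-f(x)|\lesssim h^\gamma,\qquad \sup_x\mathbb E|\hat f(x)-f(x)|^2\lesssim v.$$
This property is preserved by sums and by independent products.

The value at $x$ of each estimated function uses only fold points within $3h$ of $x$. Values at points more than $6h$ apart are therefore independent. Any pointwise combination $\hat f$ of these functions consequently satisfies
$$\operatorname{Var}\int\hat f\,d\mu\lesssim h^\alpha\sup_x\operatorname{Var}\hat f(x).\tag{A.1}$$

**Lemma 1.** Under Assumptions 1 and 4, and for $R$ large, $\hat a,\hat b,\hat m_0,\hat m_1$ are good for $1/p,\ 1/(1-p),\ m_0,\ m_1$.

*Proof.* The quantity $Nh^\alpha$ grows polynomially. Bernstein's inequality for Poisson sums gives $\mathbb E|\bar S_0-\nu_B|^k\lesssim(Nh^\alpha)^{-k/2}$ for each $k$. It also shows that $\nu'=\mathbb E\bar S_0$ differs from $\nu_B$ by less than any power of $1/n$. Moreover,
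$$\mathbb E[\hat I_B\mid\bar S_0]=\{1-(1-\nu'/\bar S_0)^{R+1}\}/\nu'.$$
Hence the bias of $\hat I_B$ is $O(h^\gamma)$ for large $R$. Since $\hat I_B$ is a Lipschitz function of the $\bar S_i$ and equals $1/\nu_B$ when they all equal $\nu_B$, it is good for $1/\nu_B$.

Next let $\hat\xi$ be built from other folds, with $\mathbb E[\hat\xi(Z)^2\mid X]\lesssim1$. Suppose its conditional mean given $X$ and those folds is good for $f$. Given those folds, $S_h[\hat\xi]$ has variance of expected order $1/(Nh^\alpha)$. Since $\int|k_h|d\mu\lesssim1$, Cauchy–Schwarz shows that $S_h[\hat\xi]$ is good for $K_hf$. The four claims now follow in turn from Assumption 4 and $\mathbb E[Y\mid X]=m_0+\tau p$. ∎

*Proof of Theorem 1.* Choose $\varepsilon$ so that $h^{2\gamma}=o(n^{-1/2})$. Given the folds, the bias of $\hat\theta_1$ is
$$\int\big[(\hat m_1-m_1)(1-\hat ap)-(\hat m_0-m_0)\{1-\hat b(1-p)\}\big]d\mu.$$
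By independence, its mean is $O(h^{2\gamma})$. By (A.1), its variance is $O(h^\alpha v^2)=o(1/n)$. The estimated score differs from the true efficient score by $O(v)=o(1)$ in mean square. Their conditionally centered averages therefore differ by $o_p(n^{-1/2})$, and the central limit theorem applies. ∎

*Proof of Theorem 2.* Put $\delta=s/r\le1$, so that $nr^\alpha=\delta^2$ in both bandwidth regimes. Since $3\gamma/\alpha>e$, we may choose $\varepsilon$ with $h^{3\gamma}\le n^{-\min\{1/2,e\}}$ and $h^{\alpha+2\gamma}\le1/n$.

*Bias.* Let $a,b,\bar m_d,U,V,G$ denote expectations over the folds. Put $\bar u_1=p(m_1-\bar m_1)$, $\bar u_0=(1-p)(m_0-\bar m_0)$, and
$$g=\mathbb E[V\mid X]=-a^2(\bar u_0+\bar u_1)+(a^2-b^2)\bar u_0.$$
Expanding the definitions gives
$$\mathbb E[U+pV\mid X]-\tau=-(1-ap)^2(m_1-\bar m_1)+\{1-b(1-p)\}^2(m_0-\bar m_0)=O(h^{3\gamma}).$$
The first expression in braces in $\hat G$ has mean $\bar u_0+\bar u_1+O(r^\gamma)$. Since $\bar m_0+b\bar u_0=m_0+O(h^{2\gamma})$, the second has mean $m_0-\bar m_0+O(r^\gamma+h^{2\gamma})$. Thus $G=g+O(r^\gamma+h^{2\gamma})$. Using $K_s1=1$ and the symmetry of $k_s$,
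$$\mathbb E\hat\theta_2=\mathbb E[U+pV]-\int(p-K_sp)(g-G)\,d\mu=\theta+O\{h^{3\gamma}+(sr)^\gamma\}.$$

*Variance.* Let $\|x-y\|\le s$ and $t\in\{r,h\}$. The function $k_t(x,\cdot)-k_t(y,\cdot)$ is bounded by $Cst^{-\alpha-1}$ and supported on a set of mass $O(t^\alpha)$. Each smoother $S_t$ in $\hat G$ therefore satisfies
$$\mathbb ES_t(x)^2\lesssim1+\frac1{nt^\alpha},\qquad \mathbb E|S_t(x)-S_t(y)|^2\lesssim\frac{s^2}{t^2}\Big(1+\frac1{nt^\alpha}\Big).$$
The same bounds hold for $\hat I_B$ with $t=h$. Each product in $\hat G$ has independent factors, at most one of which has bandwidth $r$. It follows that $\mathbb E\hat G(x)^2\lesssim\delta^{-2}$ and $\mathbb E|\hat G(x)-\hat G(y)|^2\lesssim1$. The variance formula for two-sample U-statistics now gives
$$\mathbb E\operatorname{Var}(\hat\theta_2\mid\text{folds})\lesssim n^{-1}+(n^2s^\alpha)^{-1}.$$
The conditional mean of $\hat\theta_2$ is the $\mu$-integral of
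$$\mathbb E[\hat U\mid X=x,\text{folds}]+K_sp(x)\,\mathbb E[\hat V\mid X=x,\text{folds}]+(p-K_sp)(x)\hat G(x).$$
This function has pointwise variance $O(v+s^{2\gamma}\delta^{-2})=O(v)$. By (A.1), its integral has variance $O(h^\alpha v)=O(1/n)$. The choice of $r$ and $s$ completes the proof. ∎

## Appendix B. Proof of the Lower Bound

Auxiliary notation in this appendix is independent of Appendix A. Put
$$\beta=\alpha-1,\qquad \varrho=2^{1/\beta},\qquad m=4\gamma-3.$$
Then $m\ge\gamma+3\ge5$ and $\beta-2-m=\alpha-4\gamma>0$.

Let $\mathbb G=\{0,1\}^{\mathbb N}$, with addition modulo 2 and Haar measure. The function $|u|=\sum_iu_i2^{-i}$ is subadditive and uniformly distributed on $[0,1]$. Let $\mathbb G_i$ be the subgroup whose first $i$ digits vanish. Let $\mathbb T=(\mathbb R/\mathbb Z)^2$, represented by $[-1/2,1/2)^2$, with $|t|=|t_1|+|t_2|$. Write $\phi_i(t)=\cos(2\pi it_1)$ for $i=1,2$.

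### B.1. A Perturbed Metric with Unchanged Ball Probabilities

Fix a smooth, concave, nonincreasing function $\kappa_0$ on $[0,4]$ that equals 1 on $[0,2]$ and vanishes at 4. Let $\kappa=\kappa_0^m$, extended by zero. Define
$$\Theta(s)=\int_{\mathbb T}\kappa(|t|/s)\,dt,\qquad \lambda_i(s)=\frac1{\Theta(s)}\int_{\mathbb T}\kappa(|t|/s)\phi_i(t)\,dt.$$
Rescaling $t$ shows that $\Theta(s)/s^2$ is nonincreasing and equals a constant $\Theta_0$ for $s\le1/8$. It also shows that $\lambda_i$ is smooth at zero, with $\lambda_i(0)=1$. Since $\kappa\in C^{\lceil\gamma\rceil+2}$, we have $\lambda_i\in C^{\lceil\gamma\rceil+2}[0,\infty)$. For $s\ge1/2$, $\Theta(s)=1$ and $\lambda_i(s)=0$.

Let $w(t)=(t_2^2-t_1^2)w_0(t)$, where $w_0\ge0$ is smooth, nonzero, rotation invariant, and supported in $\{|t|\le1\}\subset\mathbb R^2$. Then $\int w=0$ and $\int wt_1^2=-\frac12\int(t_1^2-t_2^2)^2w_0<0$. By Taylor expansion, $I_i(\delta)=\int w(t/\delta)\phi_i(t)dt$ satisfies
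$$I_1(\delta)\asymp\delta^4,\qquad |I_2(\delta)|\lesssim\delta^4\tag{B.1}$$
for small $\delta$.

Take a sign $\varsigma$ and a $C^1$ function $\omega$ supported in $[\delta/\varrho,\varrho\delta]$, with $|\omega|+\delta|\omega'|\le\eta$. Set
$$\Gamma(s,t)=\frac{s^\beta\kappa(|t|/s)}{\Theta(s)}\{1+\varsigma\,\omega(s)w(t/\delta)\}.$$
For $s\in[\delta/\varrho,\varrho\delta]$ and $|t|\le\delta$, the first factor is $s^{\beta-2}/\Theta_0$. It varies by a ratio less than 4, so its range lies in $(2^{-l-3},2^{-l})$ for some integer $l$. Call $\mathcal S=\mathbb G_l\setminus\mathbb G_{l+3}$ the *shell*. Its mass is $O(\delta^{\beta-2})$.

Let $T:\mathbb G\to\mathbb G$ be the identity off $\mathcal S$. On $\mathcal S$, it applies a uniformly random permutation to the seven nonzero values of digits $l+1,l+2,l+3$, and adds an independent uniform element of $\mathbb G_{l+3}$. Every realization of $T$ preserves measure. For each fixed $u\in\mathcal S$, the point $Tu$ is uniform on $\mathcal S$.

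Put $W(u)=|Tu|$. For $z=(u,x)$ and $z'=(u',x')$ in $\mathbb G\times\mathbb T$, write $t=x-x'$ and define
$$\rho(z,z')=\inf\{s>0:\ |t|\le4s,\ W(u+u')\le\Gamma(s,t)\}.$$
Let $\rho^\circ$ be the same function with $\omega=0$.

**Lemma 2.** If $\delta$ and $\eta$ are sufficiently small, the following hold.

(a) For every $T$ and $\varsigma$, $\rho$ is a metric bounded by 1. For $s\le1$ and bounded $f$,
$$\int_{\rho(z,z')\le s}f(x-x')\,dz'=\int\Gamma(s,t)f(t)\,dt.$$
In particular, every ball of radius $s$ has mass $s^\beta$.

(b) The distance $\rho(z,z')$ depends on $T$ only if $u+u'\in\mathcal S$. It depends on $\varsigma$ only if, in addition, $|t|\le\delta$ and $\rho\in[\delta/\varrho,\varrho\delta]$.

(c) Suppose $u+u'\in\mathcal S$ and $|t|\le\delta$. Over random $T$, the law of $\rho$ has density $1+\varsigma w(t/\delta)\tilde\omega(\cdot)$ relative to the law of $\rho^\circ$, where $\tilde\omega(s)=\omega(s)+s\omega'(s)/(\beta-2)$.

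*Proof.* On $|t|\le4s$, write $\Gamma(s,t)=\Xi(s,t)\{s\kappa_0(|t|/s)\}^m$, where
$$\Xi(s,t)=s^{\alpha-4\gamma}\,\frac{s^2}{\Theta(s)}\,\{1+\varsigma\omega(s)w(t/\delta)\}.$$
Move $s$ upward at unit speed and $t$ at speed at most 4. The logarithmic derivative of $\Xi$ is then at least $(\alpha-4\gamma)/s-C\eta\delta^{-1}\mathbb I\{s\le\varrho\delta\}$, which is positive for small $\eta$. Thus $\Xi(s+s',t+t')\ge\Xi(s,t)$ whenever $|t'|\le4s'$.

The function $(s,y)\mapsto s\kappa_0(y/s)$ is concave and homogeneous on $0\le y\le4s$, hence superadditive. It is also nonincreasing in $y$. Therefore, if $|t|\le4s$ and $|t'|\le4s'$,
$$\Gamma(s+s',t+t')^{1/m}\ge\Gamma(s,t)^{1/m}+\Gamma(s',t')^{1/m}.\tag{B.2}$$

Next, $W^{1/m}$ is subadditive. To see this, suppose $W(u')\le W(u)$. If either argument lies in $\mathbb G_{l+3}$, then $T(u+u')=Tu+Tu'$. Otherwise $W(u')\ge2^{-l-3}$, and $T(u+u')+Tu+Tu'\in\mathbb G_l$. In both cases
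$$W(u+u')\le W(u)+9W(u')\le\{W(u)^{1/m}+W(u')^{1/m}\}^m,$$
because $(y+y')^m\ge y^m+(2^m-1)y'^m$ for $0\le y'\le y$. Together with (B.2), this proves the triangle inequality. Symmetry and positivity follow from the definition.

The function $\Gamma(\cdot,t)$ is continuous and strictly increasing on $s\ge|t|/4$, and $\Gamma(1,t)=1$. Since $W$ is uniform under Haar measure, the integral formula follows. Also $\int\Gamma(s,t)dt=s^\beta$, because $\int w=0$. This proves (a).

The perturbation vanishes at both ends of $[\delta/\varrho,\varrho\delta]$. By monotonicity, it leaves the image of that interval under $\Gamma(\cdot,t)$ unchanged. For $|t|\le\delta$ this image lies in $(2^{-l-3},2^{-l})$, which proves (b). In (c), $W(u+u')$ is uniform on $[2^{-l-3},2^{-l}]$. The density of $\rho$ is thus proportional to $\partial_s\Gamma$, and differentiation gives the claim. ∎

### B.2. The Least Favorable Laws

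Let $\mathbb M=\mathbb G\times\mathbb G\times\mathbb T$, with uniform measure and points $z=(u,v,x)$.

For $i\ge0$, put $\Phi_i(y)=y$ when $y\ge\varrho^{-i}$. For smaller $y\ge0$, let $\Phi_i(y)$ be the solution $s\in[\varrho^{-i-1},\varrho^{-i}]$ of $2^{i+1}s^\alpha-s=y$. The left side has derivative at least $\alpha-1$ on this interval. Hence $\Phi_i$ is increasing and 1-Lipschitz, and $\Phi_i(y)\ge y$.

If the longest common initial segment of $u$ and $u'$ has length $i$, put $d_0(z,z')=\Phi_i(|v+v'|)$. If $u=u'$, put $d_0=|v+v'|$.

This is a pseudo-metric. Among three binary sequences that are not all equal, two pairs have the same initial-segment length $i$, and the third pair has a greater one. The first two distances differ by at most the third, since $\Phi_i$ is 1-Lipschitz. The third is at most $\max\{\varrho^{-i-1},|v+v'|\}$, and so at most the sum of the first two. A ball of radius $s\in[\varrho^{-i-1},\varrho^{-i}]$ has mass
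$$2^{-i-1}s+2^{-i-1}(2^{i+1}s^\alpha-s)=s^\alpha.$$

*Scales.* Fix a small constant $\delta_1$ that is an integer power of $\varrho$. For positive integers $q$ and $J$, put $r=2^{-q}$ and, for $1\le j\le J$,
$$r_j=r\varrho^{j-J},\qquad r_0=\delta_1r_1,\qquad \sigma_j=r_0\varrho^{1-j},\qquad \delta_j=\sigma_j/r_j.$$
From now on $\delta=\delta_J$. For $1\le j\le J$,
$$\sigma_jr_j=\delta r^2,\qquad (r_0/r_j)^2=\delta_1\delta_j,\qquad r/r_j=(\delta_j/\delta)^{1/2}.\tag{B.3}$$
Choose $q$ and $J$ so that $r$ and $\sigma_J=\delta r$ are within constant factors of the two bandwidths (2.1), evaluated at $n'=n(\log n)^2$. Then $J\asymp\log n$ and $r_0^{2\gamma}\asymp(n')^{-e}$. Define integers $i_j$ by $r_j=\varrho^{-i_j}$, for $0\le j\le J$.

Fix a smooth $\chi$ supported in $[1/\varrho,\varrho]$ with $\sum_{j\in\mathbb Z}\chi(\varrho^js)=1$ for $s>0$. For $j\ge1$, set
$$\omega_j(s)=-\Big(\frac{r_0}{r_j}\Big)^{2\gamma}\frac{\Theta_0s^2}{I_1(\delta_j)}\,\chi(s/\delta_j)\,\lambda_1(r_js/r_0).$$
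By (B.1), (B.3), and $\gamma\ge2$,
$$|\omega_j|+\delta_j|\omega_j'|\le C(r_0/r_j)^{2\gamma}\delta_j^{-2}\le C\delta_1^\gamma,\tag{B.4}$$
with $C$ independent of $\delta_1$. Thus Lemma 2 applies to every $(\delta_j,\omega_j)$ once $\delta_1$ is small. Later constants may depend on $\delta_1$.

*The metric.* Call the cosets of $\mathbb G_{\beta q}\times\mathbb G_q\times\mathbb T$ *blocks*. Each has mass $r^\alpha$. Give each block a *type* $j\in\{0,\dots,J\}$, a sign $\varsigma$, and a map $T$. Divide a block of type $j$ into *cells*, the cosets of $\mathbb G_{i_j}\times\mathbb G_q\times\mathbb T$.

For two points in the same cell, put
$$d=\max\{|v+v'|,\ r_j\rho\},$$
where $\rho$ uses $(\delta_j,\omega_j,\varsigma,T)$ and is evaluated on $x$ and the digits of $u$ after position $i_j$. For type 0, use $\omega=0$, $\varsigma=1$, and $T$ equal to the identity. Between different cells, put $d=d_0$.

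The triangle inequality needs checking only when exactly two points share a cell. The distance from that cell to the outside point is a 1-Lipschitz function of $v$ alone, and is at least $r_j$. Since $d\ge|v+v'|$ always, and $d\le\max\{r_j,|v+v'|\}$ within the cell, all three inequalities follow.

For a center in a type-$j$ block, a ball of radius $s<r_j$ lies within its cell and has mass $s\,r_j^\beta(s/r_j)^\beta=s^\alpha$. For $s\ge r_j$ it coincides with the $d_0$-ball. Hence Assumption 2 holds exactly.

*The outcomes.* Give each block coefficients $a,b\in[-1,1]$. In a block of type $j$, let $A_j=cr_j^\gamma$ for a small constant $c$, and set
$$p=\tfrac12+A_ja\phi_1(x),\qquad \tau p=\tfrac14+A_jb\phi_1(x).$$
Let $Y(0)=0$. Given $z$, let $D$ and $Y(1)$ be independent Bernoulli variables with means $p$ and $\tau$.

**Lemma 3.** For small $c$, all these laws satisfy Assumptions 1–3 on $(\mathbb M,d)$.

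*Proof.* Only Assumption 3 remains. Let $g$ be $\phi_i(x)$ times a function that is constant on each block. By Lemma 2(a) and the evenness of $\Gamma$ in $t$, its average over a ball centered at $z$ in a type-$j$ block is $g(z)\Lambda(s)$, where
$$\Lambda(s)=\lambda_i(s/r_j)-\varsigma\Big(\frac{r_0}{r_j}\Big)^{2\gamma}\frac{I_i(\delta_j)}{I_1(\delta_j)}\chi(s/\sigma_j)\lambda_1(s/r_0).\tag{B.5}$$
The second term is absent for $j=0$. The formula also holds for $s\ge r_j$, since the ball then imposes no restriction on $x'$ and both sides vanish.

The spherical mean is $g(z)\{\Lambda(s)+s\Lambda'(s)/\alpha\}$. Note that $r_j^\gamma(r_0/r_j)^{2\gamma}\le\sigma_j^\gamma$. Hence $r_j^\gamma(\Lambda+s\Lambda'/\alpha)$ is a sum of at most two functions of the form $\ell^\gamma f(s/\ell)$, with $f$ uniformly bounded in $C^{\lceil\gamma\rceil}$. Such functions are uniformly $\gamma$-Hölder.

This handles $p$, $\tau p$, and the oscillating terms of
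$$p^2=\tfrac14+A_ja\phi_1+\tfrac12A_j^2a^2\phi_2+\tfrac12A_j^2a^2.$$
The last term is constant on blocks. It contributes zero to $\psi$ for $s<r$, and at most $c^2r^{2\gamma}\le c^2s^\gamma$ in absolute value for $s\ge r$. ∎

### B.3. What a Third Point Reveals

**Lemma 4.** Let $\epsilon$ be small. Let $t$ be uniform on $\{|t|\le\epsilon\}$, and let $t'$ be independent and uniform on $\mathbb T$. If $|f|\le1$, then
$$\mathbb E\Big[\mathbb E\big\{w(t/\epsilon)f(t')\ \big|\ |t'|,|t+t'|\big\}^2\Big]\lesssim\epsilon^2\log(1/\epsilon).$$

*Proof.* Put $y=|t'|$ and $\zeta=|t+t'|-|t'|\in[-\epsilon,\epsilon]$. Call $t'$ regular if $|t_1'|$ and $|t_2'|$ both lie in $(\epsilon,1/2-\epsilon)$.

Given a regular $t'$, we have $\zeta=\pm t_1\pm t_2$ with fixed signs, so $\zeta$ is uniform on $[-\epsilon,\epsilon]$. A signed interchange of $t_1$ and $t_2$ preserves $\zeta$ and reverses the sign of $w$. Thus regular $t'$ contribute nothing to the conditional expectation.

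Given any $t'$, the density of $\zeta$ is at most $C/\epsilon$. Indeed, for fixed $t_2$, it is a function of $t_1$ with slopes $\pm1$ and at most two linear pieces.

Put $\bar y=\min\{y,1-y\}$. The density of $y$ is $4\bar y$, and given $y$, the variable $|t_1'|$ is uniform on an interval of length $\bar y$. Hence $\mathbb P(\text{irregular}\mid y)\le4\epsilon/\bar y$. Bayes' formula gives $\mathbb P(\text{irregular}\mid y,\zeta)\lesssim\min\{1,\epsilon/\bar y\}$. Squaring and integrating against $4\bar y\,dy$ proves the claim. ∎

### B.4. The Two Priors

Fix a large integer $k_0$. Choose a polynomial $\Pi$ with $|\Pi|\le1$ on $[-1,1]$ and
$$\frac12\int_{-1}^1a^i\Pi(a)\,da=c_\Pi\mathbb I\{i=1\},\qquad 0\le i\le k_0,$$
for some $c_\Pi>0$. It exists because the Gram matrix of the monomials is invertible.

Under the priors $+$ and $-$, the blocks are independent. In each block the type is uniform on $\{0,\dots,J\}$. For types $j\ge1$, the sign $\varsigma$ is uniform and $T$ is drawn independently as in Section B.1. Given these, $(a,b)$ has density $\{1\pm\varsigma\Pi(a)\Pi(b)\}/4$.

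Consider $k\le k_0$ independent uniform points in one block. Let $\mathcal D$ consist of their distance matrix and their $v$-coordinates. Let $P_k^\pm$ be the mixture laws of $\mathcal D$ and the outcomes $O_i=(D_i,Y_i)$.

Write $\mathbb E_j$ for expectation over the points, $\varsigma$, and $T$, given type $j$. Let $Q_j$ be the resulting law of $\mathcal D$, and put $Q=\sum_jQ_j$. For a signed measure $M$, let $\|M\|^2=\int(dM/dQ)^2dQ$. For a random variable $V$, write $[V]_j$ for the signed measure $\mathbb E_j[V\,\mathbb I\{\mathcal D\in\cdot\}]$. Since $Q\ge Q_j$,
$$\|[V]_j\|^2\le\mathbb E_j\big[\mathbb E_j(V\mid\mathcal D)^2\big]\le\mathbb E_jV^2.\tag{B.6}$$

Write $i\sim_ji'$ if the $u$-coordinates of points $i$ and $i'$ share their first $i_j$ digits. This has probability $(r_j/r)^\beta$. For $k\ge2$, define
$$M_j=[\varsigma\phi_1(x_1-x_2)\mathbb I\{1\sim_j2\}]_j,\qquad M=\sum_{j=0}^J(r_j/r_0)^{2\gamma}M_j.$$

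Relative to its law at $a=b=0$, the outcome $O_i$ has likelihood
$$1+A_j\phi_1(x_i)\{a\xi(O_i)+b\xi'(O_i)\}\ge\tfrac12$$
for fixed bounded functions $\xi$ and $\xi'$. Expand the product over $i$. Only the monomial $ab$ survives integration against $\Pi(a)\Pi(b)$. In particular, $P_k^+=P_k^-$ for $k\le1$.

Translating all $x$-coordinates in one cell leaves $\mathcal D$ unchanged. Averaging over these translations replaces $\phi_1(x_i)\phi_1(x_{i'})$ by $\frac12\phi_1(x_i-x_{i'})\mathbb I\{i\sim_ji'\}$. Also, $(P_k^++P_k^-)/2$ dominates $2^{-k}(J+1)^{-1}Q$ times the reference outcome law. By exchangeability, the squared Hellinger distance therefore satisfies
$$H^2(P_k^+,P_k^-)\le\int\frac{(dP_k^+-dP_k^-)^2}{dP_k^++dP_k^-}\lesssim\frac{r_0^{4\gamma}}J\|M\|^2.\tag{B.7}$$

**Lemma 5.** For $2\le k\le k_0$, we have $\|M\|^2\lesssim J^2(\log n)\,\delta^{\alpha-2\min\{k-2,\,2\}}$.

*Proof.* We repeatedly use the fact that the coordinate differences of two distinct pairs are independent, even when the pairs share a point.

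*Step 1: Exact cancellation.* Put $\Psi(s)=s^\beta\lambda_1(s/r_0)$. Let $\chi_j(s)=\chi(s/\sigma_j)$ for $1\le j\le J$, and let $\chi_\infty=1-\sum_{j=1}^J\chi_j$. For $j\in\{1,\dots,J,\infty\}$, define
$$f_j(s)=\frac{(\chi_j\Psi)'(s)}{\beta s^{\beta-1}}.$$
These functions are uniformly bounded. The function $\chi_j\Psi$ vanishes above $\varrho\sigma_j$, and $\chi_\infty\Psi$ vanishes above $\sigma_J$.

When points 1 and 2 share a cell of type $j$, let $y=r_j\rho(z_1,z_2)$. Put $M_{0j}=[f_j(y)\mathbb I\{1\sim_02\}]_0$. Then
$$M=M_{0\infty}+\Big(M_0-M_{0\infty}-\sum_{j=1}^JM_{0j}\Big)+\sum_{j=1}^J\big\{M_{0j}+(r_j/r_0)^{2\gamma}M_j\big\}.\tag{B.8}$$

Let $B_j$ be the event that some pair other than $\{1,2\}$ is $\sim_j$-related. Condition on all $v$-coordinates and the first $i_j$ digits of all $u$-coordinates, with $1\sim_j2$. Off $B_j$, whenever points 1 and 2 share a cell, $\mathcal D$ is the same function of $y$ under types 0 and $j$. Under this conditioning, Lemma 2(a) and the definition of $\omega_j$ give, for $j\ge1$,
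$$\mathbb E_0[f_j(y);\,1\sim_02,\ y\le s]=r_j^{-\beta}\chi_j(s)\Psi(s),$$
$$(r_j/r_0)^{2\gamma}\,\mathbb E_j[\varsigma\phi_1(x_1-x_2);\,y\le s]=-r_j^{-\beta}\chi_j(s)\Psi(s).$$
So the contributions from $B_j^c$ cancel in the $j$th term in braces in (B.8).

Similarly, the contributions from $B_0^c$ cancel in the term in parentheses. Indeed, $\sum_jf_j(y)$, including $j=\infty$, is the type-0 conditional mean of $\phi_1(x_1-x_2)$ given $y$. For $k=2$ all the events $B_j$ are empty, and only $M_{0\infty}$ remains.

*Step 2: Remaining terms of type 0.* By (B.6), $\|M_{0\infty}\|^2\lesssim(\sigma_J/r)^\beta=\delta^{\alpha-1}$.

For $k=2$ we can improve this. If $|v_1+v_2|>\sigma_J$, then $\mathcal D$ does not depend on the value of $y\le\sigma_J$, and $\int_0^{\sigma_J}f_\infty(s)s^{\beta-1}ds=0$. We may thus restrict to $|v_1+v_2|\le\sigma_J$, which has probability $\delta$. This gives $\|M\|^2\lesssim\delta^\alpha$, as required.

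Now let $k\ge3$. By (B.3) and (B.6), the contribution of $B_0$ to the term in parentheses has squared norm $O\{(r_0/r)^{2\beta}\}=O(\delta^{\alpha-1})$. The contribution of $B_j$ to $M_{0j}$ has squared norm $O\{(\sigma_jr_j/r^2)^\beta\}=O(\delta^{\alpha-1})$.

*Step 3: The contribution of $B_j$ to $(r_j/r_0)^{2\gamma}M_j$, for $j\ge1$.* Call a pair a *shell pair* if it shares a cell and the difference of its remaining $u$-digits lies in $\mathcal S$. Call a shell pair *critical* if also $|x-x'|\le\delta_j$ and $|v+v'|\le\varrho\sigma_j$. These events have probabilities $O\{(r_j/r)^\beta\delta_j^{\beta-2}\}$ and $O\{(\sigma_j/r)^\alpha\}$, respectively. Put
$$\pi_j=(\sigma_j/r)^\alpha(r_j/r)^\beta=\delta^\alpha(\delta_j/\delta)^{1/2}.$$
We distinguish three cases.

If there is no critical pair, $\mathcal D$ does not depend on $\varsigma$, by Lemma 2(b). The contribution is zero.

A critical pair and a second shell pair occur together with probability $O(\pi_j\delta_j^{\beta-2})$. This case contributes squared norm $O(\pi_j\delta_j^{\alpha-3-2\gamma})=O(\delta^{\alpha-1/2})$, since $\alpha>2\gamma+3$.

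In the remaining case there is exactly one shell pair, and it is critical. Its intersection with $B_j\cap\{1\sim_j2\}$ has probability $O(\pi_j)$, because some other pair must also share a cell. Given all coordinates, only the distance of the critical pair depends on $(T,\varsigma)$. Let $t$ be the $x$-difference of that pair. By Lemma 2(c), averaging over $\varsigma$ replaces $\rho$ by $\rho^\circ$ in $Q_j$. In $M_j$ it does the same, and also replaces the factor $\varsigma$ by $w(t/\delta_j)\tilde\omega_j(\rho^\circ)$. By (B.4), $(r_j/r_0)^{2\gamma}|\tilde\omega_j|\lesssim\delta_j^{-2}$. The squared norm is therefore
$$O(\pi_j\delta_j^{-4})=O(\delta^{\alpha-4}),\tag{B.9}$$
which suffices for $k\ge4$.

*Step 4: Three points.* For $k=3$, all three points share a cell in the last case. Fix which pair is critical, and write the three $x$-differences, up to sign, as $t$, $t'$, and $t+t'$. Condition on $T$, on all $u$- and $v$-coordinates, and on $|t|\le\delta_j$. Then $(t,t')$ has the law in Lemma 4, with $\epsilon=\delta_j$.

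The event $\rho^\circ\in[\delta_j/\varrho,\varrho\delta_j]$, and the value of $\rho^\circ$ on that event, are determined by $W$ alone. Hence $\tilde\omega_j(\rho^\circ)$ is now a constant. When it is nonzero, $\mathcal D$ depends on $(t,t')$ only through $|t'|$ and $|t+t'|$. Finally, $\phi_1(x_1-x_2)=f(t')+O(\delta_j)$, where $f=1$ or $f=\phi_1$.

Lemma 4 and the first inequality in (B.6) thus improve (B.9) by a factor $\delta_j^2\log n$. The result is $O(\pi_j\delta_j^{-2}\log n)=O(\delta^{\alpha-2}\log n)$.

The triangle inequality over the $O(J)$ terms in (B.8) completes the proof. ∎

### B.5. From Distances to Curves

We use the following theorem of Solecki (2005); see also Hubička, Konečný, and Nešetřil (2019). *Every finite metric space $A$ is contained in a finite metric space $B$ such that each isometry between two subsets of $A$ extends to an isometry of $B$.*

**Lemma 6.** For each $n$ and each metric $d$ of Section B.2, there is a random isometric embedding $\iota_d:(\mathbb M,d)\to\mathcal M_*$ with the following property. Outside a set of $(z_1,\dots,z_n)$ of probability $O(1/n)$, the law of $(\iota_d(z_i))_{i\le n}$ is within total variation $O(1/n)$ of a Markov kernel applied to $(d(z_i,z_{i'}))_{i,i'}$. The kernel and the bounds do not depend on $d$.

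*Proof.* For $k\ge1$, put $L_k=2^kn^3$ and $\epsilon_k=2^{-k}/L_k$. Choose a finite measurable partition of $\mathbb M$ whose pieces have mass and $d$-diameter at most $\epsilon_k$, for every $d$. This is possible because there are finitely many types, and within sufficiently small product sets the distances do not depend on $(T,\varsigma)$.

Choose a representative of each piece. For distinct representatives $z,z'$, put
$$d_k(z,z')=\epsilon_k\{\lceil d(z,z')/\epsilon_k\rceil+\zeta_{k,\{z,z'\}}\},$$
where the $\zeta$'s are independent and uniform on $\{L_k,\dots,2L_k\}$. Both summands satisfy the triangle inequality, so $d_k$ is a metric. It is bounded by 3. Viewed as a function on $\mathbb M^2$, it converges uniformly to $d$.

For each $k$, only finitely many metrics $d_k$ are possible. Form their disjoint union, with distance 3 between different components, and let $B^{(k)}$ be a Solecki extension. Map each piece to its copy in the component for $d_k$, and then apply an independent uniform isometry of $B^{(k)}$. The image of a tuple is uniform on its orbit. By the extension property, that orbit depends only on the tuple's $d_k$-distance matrix.

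Represent $b\in B^{(k)}$ by the vector $(\min\{3,\operatorname{dist}(b,b')\})_{b'\in B^{(k)}}$. In the maximum norm, this preserves all distances up to 3. Concatenate the vectors over $k$, place the successive entries at the knots $1-1/i$, and interpolate linearly. The resulting measurable map satisfies
$$\|\iota_d(z)-\iota_d(z')\|_*=\limsup_kd_k(z,z')=d(z,z').$$

With probability at least $1-n^2\sum_k\epsilon_k\ge1-1/n$, the sample points lie in distinct pieces for every $k$. Replacing two representatives by the corresponding sample points changes the ceiling by at most 2. This changes the law of that value of $d_k$ by at most $2/L_k$ in total variation. Summing over pairs and over $k$ proves the lemma. ∎

### B.6. Proof of Theorem 3

Draw a Poisson number of observations from $\mathbb M$, with mean $2n$. For each block, reveal its count, its $\mathcal D$, and its outcomes. These determine the full distance matrix, since a distance between blocks depends only on the two blocks and the $v$-coordinates.

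Under either prior, the blocks are independent. Each count has mean
$$\nu=2nr^\alpha\asymp\delta^2/(\log n)^2.$$
By (B.7) and Lemma 5, the squared Hellinger distance between the two mixtures is at most a constant times
$$r^{-\alpha}\sum_{k=2}^{k_0}\nu^kr_0^{4\gamma}(\log n)^2\delta^{\alpha-2\min\{k-2,2\}}+r^{-\alpha}\nu^{k_0+1}\ \lesssim\ n^2\sigma_J^\alpha r_0^{4\gamma}(\log n)^2+n\nu^{k_0}.$$
By (2.2) at $n'$, the first term on the right is of order $(n/n')^2(\log n)^2\to0$. The second tends to zero for large fixed $k_0$, because $\nu$ decays polynomially.

The Poisson sample contains at least $n$ observations with probability tending to one. Selecting $n$ of them in random order shows that the two mixture laws of the distance matrix and outcomes have total variation distance $o(1)$.

It remains to separate the values of $\theta$. The average of $\tau$ over a block of type $j$ is
$$\int\frac{1/4+A_jb\phi_1}{1/2+A_ja\phi_1}\,dx=\frac12+A_j^2(a^2-2ab)+O(A_j^3).$$
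For $j\ge1$, the pair $(a,b)$ has the same marginal law under both priors. For $j=0$, the mean of $a^2$ is the same under both, while $\mathbb E[ab]=\pm c_\Pi^2$. The prior means of $\theta$ therefore differ by an amount of order
$$A_0^2/J\asymp n^{-e}(\log n)^{-1-2e}.$$
Under each prior, $\theta$ is an average of $r^{-\alpha}\gtrsim n$ independent bounded variables. Its standard deviation is thus $O(n^{-1/2})$. Since $e<1/2$, the difference of the means dominates both $n^{-1/2}$ and $n^{-e}(\log n)^{-2}$.

Given a distance-based estimator, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $1-o(1)$. Under at least one prior, the estimator's error therefore exceeds $n^{-e}(\log n)^{-2}$ with probability at least $1/2-o(1)$.

Each $(\mathbb M,d)$ is separable, so it embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. By Lemma 3, the embedded laws belong to $\mathcal P$. This proves (ii).

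For (i), add the randomness of $\iota_d$ to each prior and put $X=\iota_d(z)$. Every realization gives a law in $\mathcal P$. By Lemma 6, the mixture laws of the curves and outcomes still have total variation distance $o(1)$. The same testing argument now applies to every estimator. ∎
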